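# Lower bounds on the vector work of sketched block Krylov methods with noisy matrix-vector products

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized block Gram–Schmidt process (RBGS) removes the high-dimensional inner products from the block Arnoldi iteration, but still spends $O(m^2)$ vector updates on a basis of $m$ vectors. We study how far this cost can be reduced. In our model, sketches, inner products and preprocessing of the matrix are free. Long vectors are formed only by linear combinations with machine coefficients and by products with the matrix, and each product carries a small Gaussian error.

For every numerically nonsingular matrix and Gaussian right-hand sides, we bound the number of vector operations from below by an explicit function of the eigenvalues. For symmetric matrices, and tolerances that are a small fixed power of the unit roundoff, a refinement of this bound is attained up to a constant factor by a method that is given the eigenvectors and a constant multiple of the number of digits. Finally, we construct positive definite systems on which backward stable block GMRES halves the residual with $O(m)$ basis vectors, while every algorithm in the model needs $\Omega(m^2\log\kappa/w)$ operations. Here $w$ is the word length and $\kappa$, which is at least a fixed power of $m$, bounds the condition number. When $\log\kappa$ is proportional to $w$, the cost of RBGS-based GMRES therefore has the optimal order.

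## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular, and let $B\in\mathbb R^{n\times s}$, $s\le n$, be a block of right-hand sides. We are interested in the number of operations on vectors of length $n$ that are needed to find $X$ with

$$\|B-AX\|_F\le\varepsilon\|B\|_F. \tag{1.1}$$

In $p$ iterations, block GMRES builds a basis of $m=ps$ vectors. This takes $O(m)$ products with $A$, $O(m^2)$ inner products and $O(m^2)$ vector updates.

The randomized Gram–Schmidt process of Balabanov and Grigori [1] and its block version RBGS [2] obtain the orthogonalization coefficients from small sketches. The long inner products disappear, which halves the cost, but the updates remain. The concluding section of [2] proposes to seek an asymptotic reduction, for instance through model order reduction, and to apply sketching to short recurrences. Truncated and selective recurrences were developed in [8, 11]; see [5] for a survey.

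Known lower bounds do not limit such reductions. The Faber–Manteuffel theorem [6] concerns exactly orthogonal bases and gives no obstruction for symmetric matrices. Bounds on the number of matrix-vector products [3, 4] cannot exceed the $O(m)$ products that GMRES performs.

The closest earlier work concerns the conjugate gradient method (CG) in finite precision. Greenbaum [7] showed that CG converges essentially as fast as any polynomial that is small on tiny intervals around the eigenvalues. Musco, Musco and Sidford [9] proved that such polynomials may need a much higher degree than exact arithmetic requires. They pointed out that this limits the analysis rather than the algorithm, and asked whether fast convergence forces such a polynomial to exist. Their bound does not constrain methods with reorthogonalization or deflation.

In this article we prove lower bounds that apply to all these methods at once, in the model of Section 1.2. Theorem 2.2 bounds the number of vector operations in terms of the eigenvalues of a general matrix. Theorem 3.2 shows that, for each symmetric matrix, a single spectral quantity governs the optimal cost, up to constant factors in the cost and in the number of digits. It also yields a partial converse of Greenbaum's theorem. Theorem 4.1 exhibits positive definite systems on which the quadratic cost of block GMRES is necessary, for every block size.

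The lower bound compares the contraction of volume achieved by an algorithm with the number of bits in its instructions. This idea comes from the data-rate theorems of control theory [10, 14]. The upper bound combines Greenbaum's intervals with a form of the selective orthogonalization of Parlett and Scott [12].

The rest of this section fixes the notation and the model. General matrices are treated in Section 2 and symmetric matrices in Section 3. Section 4 draws the consequences for randomized block Krylov methods. The proofs are collected in Section 5, and Section 6 lists open questions.

### 1.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $A$ is scaled so that $\|A\|=1$. Its eigenvalues, repeated by multiplicity, are $\lambda_1,\dots,\lambda_n$. The block size $s$ is called $m_p$ in [2]. The block Krylov space $\mathcal K^{(j)}(A,B)$ is spanned by the columns of $B,AB,\dots,A^{j-1}B$.

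A Gaussian vector or matrix has independent $N(0,1)$ entries. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The Chebyshev polynomials of the first and second kind are $T_k$ and $U_k$.

### 1.2 Computational model

**Definition 1.1.** Fix a unit roundoff $u\in(0,1)$, a word length $w\ge3$, and a set $\mathbb F\subset\mathbb R$ of at most $2^w$ machine numbers. An *algorithm* maintains a list of at most $2^w$ vectors in $\mathbb R^n$. Initially the list holds the columns of $B$ and of a *table* $Z$. The table may depend on $A$ in any way, but not on $B$. An *operation* appends one vector and is of one of two kinds.

- An *update* appends $\alpha x+\beta y$, where $x,y$ are in the list and $\alpha,\beta\in\mathbb F$.
- A *product* appends $Ax+\sigma g$, where $x$ is in the list and $g$ is a fresh Gaussian vector. The algorithm chooses the positive number $\sigma\in\mathbb F$ subject to
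$$\sigma\ge u\|x\|/\sqrt n. \tag{1.2}$$

The last $s$ appended vectors form $X$. The operations may be selected by any rule, with full knowledge of $A$, $B$ and the list.

Thus sketches of any size, inner products and computations with small matrices are free. The table may contain eigenvectors, recycled subspaces or reduced bases. The model covers the vector work of RBGS-based GMRES and FOM, their restarted and truncated variants, CG, MINRES, BiCGStab and deflated methods. If several precisions are used, $w$ is the longest word and $u$ is the accuracy of the most accurate product.

When $\sigma$ is near its smallest admissible value, a product has error $O(u\|x\|)$ with high probability. Updates are exact. Barring overflow and underflow, the lower bounds therefore apply to any method of this form whose convergence follows from normwise bounds on its local errors.

The model excludes methods that modify individual entries of long vectors, use fast matrix multiplication, or apply an operator other than $A$. In particular, a preconditioner must be absorbed into $A$. We make no claim about methods that exploit a particular deterministic rounding rule.

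## 2 Lower bound for a general matrix

A Richardson step with parameter $f$ multiplies volumes in the residual space by $\prod_j|1-f\lambda_j|$. This factor vanishes when $f=1/\lambda_j$. The following quantity measures the strongest contraction that survives when the eigenvalues are blurred at scale $\rho$.

**Definition 2.1.** For $\rho>0$ and $S\subset\{1,\dots,n\}$, let

$$\ell_\rho(f,\lambda)=\log\max\{|1-f\lambda|,\ \rho|f|\},\qquad \gamma_\rho(S)=\sup_{f\in\mathbb C}\Big(-\sum_{j\in S}\ell_\rho(f,\lambda_j)\Big).$$

We write $\gamma_\rho(A)$ when $S$ contains all the indices. These numbers are finite and nonnegative.

**Theorem 2.2.** *Let $4u\operatorname{cond}(A)\le\varepsilon<1$, and let $B$ be Gaussian. For any algorithm with at most $N$ operations, the probability that both (1.1) and $\|B\|_F\le2\sqrt{ns}$ hold is at most*

$$\varepsilon^{ns}\exp\big(N(2\gamma_{u/n}(A)+4w)\big).$$

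*Proof.* See Section 5.

The bound on $\|B\|_F$ fails with probability at most $1/4$. Success with probability $1/2$ therefore requires

$$N\ge\frac{ns\log(1/\varepsilon)-\log4}{2\gamma_{u/n}(A)+4w}.$$

The matrix need not be normal or diagonalizable. Note also that the bound grows linearly with $s$, although the algorithm may mix the right-hand sides freely.

## 3 Two-sided bounds for symmetric matrices

For symmetric $A$, the preceding argument can be applied to any set of eigenvectors. We take the best such set.

**Definition 3.1.** For symmetric $A$ and $0<\rho\le1/2$, let

$$\mathcal N_\rho(A)=\max_{S\subset\{1,\dots,n\}}\ \frac{|S|}{1+\gamma_\rho(S)/\log(1/\rho)}.$$

Since $\ell_\rho(f,\lambda)\ge\log(\rho/2)$ for $|\lambda|\le1$, a single index shows that $\mathcal N_\rho(A)\ge1/3$. Clearly $\mathcal N_\rho(A)\le n$.

**Theorem 3.2.** *Let $A$ be symmetric with $\operatorname{cond}(A)\le\kappa$, and let $\varepsilon\le(100n\kappa)^{-2}$.*

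*(a) Assume that $u\le\varepsilon$ and $w\ge\log(n/u)$. If an algorithm with at most $N$ operations satisfies (1.1) for Gaussian $B$ with probability at least $1/2$, then*

$$N\ge\frac{\log(1/\varepsilon)}{16w}\ s\,\mathcal N_{u/n}(A).$$

*(b) Assume that $u\le\varepsilon^{50}$ is a power of two, that $\mathbb F$ contains the multiples of $u$ in $[-1/u,1/u]$, and that $Z$ is an orthonormal eigenbasis of $A$. Then an algorithm with $O(s\,\mathcal N_\varepsilon(A))$ operations satisfies (1.1) whenever $\varepsilon\le\|B\|_F\le1/\varepsilon$ and all its noise vectors have $\|g\|\le1/\varepsilon$.*

*Proof.* See Section 5.

For Gaussian $B$, the last two conditions hold with probability above $0.99$. Suppose that the hypotheses of both parts hold, with $\varepsilon=u^{1/50}$ and $w=O(\log(1/u))$. The optimal number of operations $N^*$ then satisfies

$$\Omega\big(s\,\mathcal N_{u/n}(A)\big)\le N^*\le O\big(s\,\mathcal N_{u^{1/50}}(A)\big).$$

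The two radii differ, and we do not claim that the two sides are comparable. However, part (b) can also be applied with tolerance $u/n$ on a more accurate machine. It shows that the count which is necessary at roundoff $u$ is sufficient, up to a constant factor, once the number of digits is multiplied by a constant.

The link between the two parts is the following consequence of linear programming duality.

**Proposition 3.3.** *Let $A$ be symmetric with $\operatorname{cond}(A)\le\kappa$, and let $\rho\le(100n\kappa)^{-2}$. There are a real polynomial $\varphi$ with $\varphi(0)=1$ and numbers $h_j\ge0$ such that*

$$\deg\varphi\le165\,\mathcal N_\rho(A),\qquad \sum_jh_j\le9\,\mathcal N_\rho(A),\qquad |\varphi(z)|\le\rho^{11-18h_j}\ \text{ for }|z-\lambda_j|\le\rho^2.$$

*Proof.* See Section 5.

**Remark 3.4.** In Theorem 3.2(a), let $s=1$ and $w=O(\log(1/\varepsilon))$, and put $\rho=u/n$. By Proposition 3.3, convergence in $N$ operations forces the existence of a residual polynomial of degree $O(N)$ that is bounded by $\rho^2$ on intervals of radius $\rho^2$ around all but $O(N)$ eigenvalues. In our model, and apart from these exceptional eigenvalues, this is the converse asked for in [9, Section 2.2].

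## 4 Consequences for randomized block Krylov methods

We now apply Theorem 2.2 to a matrix with $m$ large outlying eigenvalues. A method that keeps its whole basis removes them in $O(p)$ block iterations. The errors in the products keep bringing them back, and this makes every method expensive.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $m=ps\ge2$, $m^C\le\kappa\le1/(8u)$ and $w\ge\log(1/u)$. There are a symmetric positive definite matrix $A$ of order $n\le mp\log\kappa$, with $\|A\|=1$ and $\operatorname{cond}(A)\le\kappa$, and a random matrix $B\in\mathbb R^{n\times s}$, such that:*

*(a) For every realization of $B$ and every $\Delta A$ with $\|\Delta A\|\le\kappa^{-C}$, some $X$ with columns in $\mathcal K^{(6p)}(A+\Delta A,B)$ satisfies*
$$\|B-(A+\Delta A)X\|_F\le\|B\|_F/8.$$

*(b) Every algorithm with at most $c\,m^2\log\kappa/w$ operations satisfies $\|B-AX\|_F\le\|B\|_F/2$ with probability at most $2^{-m^2}$.*

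*Proof.* See Section 5.

The guarantee for RBGS-based GMRES in [2, Section 4] rests on the perturbed Arnoldi identity

$$(A+\Delta A)\widehat Q_{(1:j)}=\widehat Q_{(1:j+1)}\widehat H. \tag{4.1}$$

Under this identity, GMRES minimizes the residual for $A+\Delta A$ up to the factor $\operatorname{cond}(\widehat Q)$. Suppose that (4.1) holds with $j=6p$, $\|\Delta A\|\le\kappa^{-C}$ and $\operatorname{cond}(\widehat Q)\le3$. By part (a), the method halves the true residual with at most $7m$ basis vectors, that is, with $O(m^2)$ operations.

Now let $w=O(\log(1/u))$, and take $\kappa=u^{-1/(C+2)}$, which is admissible once $u$ is below a fixed negative power of $m$. Part (b) shows that $\Omega(m^2)$ operations are necessary. Within the model, no choice of sketch, recurrence, restart strategy or precomputed basis lowers this order.

For $s=1$, exact MINRES halves the residual in $6m$ steps and $O(m)$ operations. With noisy products, every method that performs $O(1)$ operations per step needs $\Omega(m^2)$ steps on the same system. The obstruction is thus due to finite precision alone.

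**Remark 4.2.** For RBGS, the identity (4.1) is conditional on the stability hypotheses of [2]. The count $O(m^2)$ is also attained in our model without those hypotheses and with an empty table.

Let $u\le\kappa^{-C-2}$ be a power of two, and let $\mathbb F$ contain the multiples of $u^2$ in $[-2/u,2/u]$. Run block Arnoldi one column at a time with $\sigma=2u$, rounding the exact projection coefficients and normalizing factors to $\mathbb F$. In the construction below, $n\ge20m$, and the last $n-m$ rows of $B$ are Gaussian conditioned on an event of probability at least $1/2$. Before this conditioning, each vector to be orthogonalized has a Gaussian component of standard deviation at least $u$ in $n/2$ directions orthogonal to its predecessors.

Hence, with probability at least $0.9$, all these vectors are at distance at least $u$ from the span of their predecessors, and all $\|g\|\le2\sqrt n$. Rounding then moves each new unit vector by $O(\sqrt m\,u)$, so $\operatorname{cond}(\widehat Q)\le2$. If $G$ collects the noise vectors, (4.1) holds with $\Delta A=\sigma G\widehat Q_{(1:6p)}^{\dagger}$, whose norm is at most $\kappa^2u$.

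## 5 Proofs of propositions and theorems

### 5.1 Lower bounds

A *program* is a fixed sequence of instructions, each specifying the kind of an operation, its operands and its machine numbers. A program can be run without checking (1.2). The next lemma does not assume that $\|A\|=1$.

**Lemma 5.1.** *Let $A$ be any real $n\times n$ matrix, let $\varepsilon,\tau>0$, and let $0<\rho\le\tau/\sqrt n$. Run a fixed program with $d$ products $y_i=Ax_i+\sigma_ig_i$ on Gaussian $B$. The event $\mathcal E$ defined by*

$$\tau\|x_i\|\le\sigma_i\ \ (1\le i\le d),\qquad \tau\|X\|_F\le\varepsilon\sqrt s,\qquad \|B-AX\|_F\le\varepsilon\|B\|_F$$

*has probability at most $\varepsilon^{ns}\exp\big((s+d)(\gamma_\rho(A)+1)\big)$.*

*Proof.* Put $q=s+d$, and define the $n\times q$ matrices

$$Y=[B,\ y_1/\sigma_1,\dots,y_d/\sigma_d],\qquad V=[X,\ x_1/\sigma_1,\dots,x_d/\sigma_d].$$

Every vector in the list is a fixed linear combination of the columns of $Z$ and $Y$. Hence $V=V_0+YF$ for deterministic matrices $V_0$ and $F\in\mathbb R^{q\times q}$. Moreover,

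$$Y-AV=[B-AX,\ g_1,\dots,g_d].$$

The vector $x_i$ depends only on $B,y_1,\dots,y_{i-1}$. The affine map $(B,g_1,\dots,g_d)\mapsto Y$ is therefore triangular with unit diagonal, and $Y$ has density

$$(2\pi)^{-nq/2}\exp\Big(-\tfrac12\|B\|_F^2-\tfrac12\sum_i\|g_i\|^2\Big).$$

Let $\Omega=\operatorname{diag}(\varepsilon^{-1}I_s,I_d)$. On $\mathcal E$ we have

$$\|(Y-AV)\Omega\|_F^2\le\|B\|_F^2+\sum_i\|g_i\|^2,\qquad \tau^2\|V\Omega\|_F^2\le q.$$

Denote by $\mathcal T$ and $\mathcal S$ the matrices of the linear maps $Y\mapsto(Y-AYF)\Omega$ and $Y\mapsto YF\Omega$. Their kernels intersect trivially, so $\mathcal H=\mathcal T^T\mathcal T+\tau^2\mathcal S^T\mathcal S$ is positive definite. Completing the square gives

$$\mathbb P(\mathcal E)\le\frac{e^{q/2}}{(2\pi)^{nq/2}}\int\exp\Big(-\tfrac12\|(Y-AV)\Omega\|_F^2-\tfrac{\tau^2}2\|V\Omega\|_F^2\Big)dY\le\frac{e^{q/2}}{\sqrt{\det\mathcal H}}. \tag{5.1}$$

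For complex $z$ with $|z|=\rho$, the Cauchy–Schwarz inequality gives

$$(\mathcal T-z\mathcal S)^*(\mathcal T-z\mathcal S)\preceq(1+\rho^2/\tau^2)\mathcal H\preceq(1+1/n)\mathcal H.$$

Consequently $|\det(\mathcal T-z\mathcal S)|\le e^{q/2}\sqrt{\det\mathcal H}$.

The matrix $\mathcal T-z\mathcal S$ represents the map $Y\mapsto(Y-(A+zI)YF)\Omega$. If $f_1,\dots,f_q$ are the eigenvalues of $F$, then

$$\det(\mathcal T-z\mathcal S)=\varepsilon^{-ns}\prod_{l=1}^q\prod_{j=1}^n\big(1-(\lambda_j+z)f_l\big).$$

By Jensen's formula, the mean of $\log|1-(\lambda+z)f|$ over $|z|=\rho$ equals $\ell_\rho(f,\lambda)$. Averaging over this circle, we obtain

$$\tfrac q2+\tfrac12\log\det\mathcal H\ge ns\log(1/\varepsilon)-q\gamma_\rho(A).$$

Substitution in (5.1) finishes the proof. ∎

**Proof of Theorem 2.2.** Draw the noise vectors $g_1,g_2,\dots$ in advance. Each run of the algorithm coincides with the run of some fixed program on the same data.

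Take $\tau=u/\sqrt n$ and $\rho=u/n$. On the event in the theorem,

$$\|X\|_F\le2\operatorname{cond}(A)\|B\|_F\le4\operatorname{cond}(A)\sqrt{ns},$$

so $\tau\|X\|_F\le\varepsilon\sqrt s$. Together with (1.2), this shows that $\mathcal E$ occurs for the executed program.

There are at most $2^{4w}+2^{2w}$ instructions, and hence at most $2^{(4w+2)N}$ programs of length at most $N$. Each has $s+d\le2N$. Lemma 5.1 and the union bound give the probability bound

$$\varepsilon^{ns}\exp\big(N(2\gamma_\rho(A)+2+(4w+2)\log2)\big).$$

Finally, $2+(4w+2)\log2\le4w$ for $w\ge3$. ∎

**Proof of Theorem 3.2(a).** Put $\rho=u/n$ and $t=\log(1/\rho)$, so that $t\le w$. Let $S$ attain the maximum in Definition 3.1, and let the columns of $U$ be corresponding orthonormal eigenvectors. Multiplying the list by $U^T$ gives a run of the same program for the matrix $U^TAU$, with Gaussian right-hand sides $U^TB$ and Gaussian noise.

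We discard the events $\|B\|_F^2>4ns$ and $\|U^TB\|_F^2<4\varepsilon ns$. The first has probability at most $1/4$. Applying the bound $\mathbb P(\chi_s^2\le as)\le(ea)^{s/2}$ to one row of $U^TB$ shows that the second has probability at most $0.04$.

Outside these events, (1.1) implies, with $\tau=u/\sqrt n$, that

$$\|U^T(B-AX)\|_F\le\sqrt\varepsilon\,\|U^TB\|_F,\qquad \tau\|U^TX\|_F\le4\kappa u\sqrt s\le\sqrt{\varepsilon s}.$$

Since $\rho\le\tau/\sqrt{|S|}$, Lemma 5.1 applies to the projected run with tolerance $\sqrt\varepsilon$. Counting programs as before, the probability of success is at most

$$0.29+\varepsilon^{|S|s/2}\exp\big(N(2\gamma_\rho(S)+4w)\big).$$

We have $2\gamma_\rho(S)+4w\le4w(1+\gamma_\rho(S)/t)$. If $N$ were below the stated bound, the second term would be at most $\varepsilon^{|S|s/4}\le0.1$. The probability of success would then be less than $1/2$. ∎

### 5.2 Upper bound

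**Proof of Proposition 3.3.** Write $t=\log(1/\rho)$, $\ell=\ell_\rho$ and $\mathcal N=\mathcal N_\rho(A)$, and order the eigenvalues increasingly.

Replacing $f$ by its real part does not increase $\ell(f,\lambda_j)$. Also, $\ell(f,\lambda_j)\ge0$ when $|f|\ge2\kappa$. The supremum defining $\gamma_\rho(S)$ may thus be taken over $\mathcal I=[-2\kappa,2\kappa]$.

On $\mathcal I\times[-1,1]$, the function $e^\ell$ lies between $\rho/2$ and $3\kappa$ and is convex in each variable. Hence $|\ell|\le2t$, and the total variation of $\ell$ in either variable is at most $4t$.

We use the following rounding twice. Given nonnegative weights $a_i$ at ordered points, put

$$a_i'=\lceil a_1+\dots+a_i\rceil-\lceil a_1+\dots+a_{i-1}\rceil.$$

These are nonnegative integers, and the partial sums of $a_i'-a_i$ lie in $[0,1)$. By summation by parts, rounding changes a weighted sum of values of $\ell$, in either variable, by at most $6t$.

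Choose a finite set $\mathcal I'\subset\mathcal I$ such that each $f\in\mathcal I$ has some $f'\in\mathcal I'$ with $|\ell(f,\lambda_j)-\ell(f',\lambda_j)|\le t/n$ for all $j$. Consider the linear program

$$\text{maximize }\sum_j\theta_j\quad\text{subject to}\quad0\le\theta_j\le1,\qquad-\frac1t\sum_j\theta_j\ell(f,\lambda_j)\le1\ \ (f\in\mathcal I').$$

Rounding a feasible $\theta$ gives the indicator of a set $S$ with $|S|\ge\sum_j\theta_j$ and $\gamma_\rho(S)\le8t$. The value of the program is therefore at most $9\mathcal N$. By duality, there are $\nu_f\ge0$ and $h_j\ge0$ such that

$$\sum_f\nu_f+\sum_jh_j\le9\mathcal N,\qquad\sum_f\nu_f\,\ell(f,\lambda_j)\le(h_j-1)t\quad\text{for all }j.$$

Round the weights $18\nu_f$ to integers $k_f$, and set $\varphi(z)=\prod_f(1-fz)^{k_f}$. Then

$$\sum_fk_f\le162\mathcal N+1\le165\mathcal N\le1/\rho.$$

For $|z-\lambda_j|\le\rho^2$ we have $|1-fz|\le(1+\rho)e^{\ell(f,\lambda_j)}$. It follows that

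$$\log|\varphi(z)|\le1+18(h_j-1)t+6t\le(18h_j-11)t.\qquad∎$$

**Proof of Theorem 3.2(b).** Apply Proposition 3.3 with $\rho=\varepsilon$. Put

$$\mathcal N=\mathcal N_\varepsilon(A),\qquad D=\lfloor165\mathcal N\rfloor,\qquad \mathcal D=\{j:h_j>1/2\}.$$

Then $D+2\le1/\varepsilon$ and $|\mathcal D|\le18\mathcal N$. Coordinates below refer to the eigenbasis $v_1,\dots,v_n$. If $\mathcal D$ contains every index, we expand the solution in this basis with $O(sn)=O(s\mathcal N)$ updates. Assume from now on that it does not.

*Step 1: a recurrence with almost monotone growth.* Let $\omega_j=1$ for $j\notin\mathcal D$, and $\omega_j=\varepsilon^{36h_j}$ for $j\in\mathcal D$. Let $\mu$ be the sum of the uniform measures of mass $\omega_j$ on the intervals $[\lambda_j-\varepsilon^2,\lambda_j+\varepsilon^2]$. Its total mass lies in $[1,n]$. Its orthonormal polynomials satisfy

$$\beta_k\pi_{k+1}(x)=(x-\alpha_k)\pi_k(x)-\beta_{k-1}\pi_{k-1}(x), \tag{5.2}$$

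with $|\alpha_k|\le2$ and $0<\beta_k\le2$. We set $\pi_{-1}=0$ and $\beta_{-1}=1$.

Consider differentiation of polynomials of degree at most $D$ in $L^2[-1,1]$. In the Legendre basis, its squared Hilbert–Schmidt norm is

$$\sum_{k\le D}k(k+1)(2k+1)/2\le(D+1)^4/4.$$

Rescaling to each interval and summing, we get

$$\|P'\|_\mu\le M\|P\|_\mu\quad\text{for }\deg P\le D,\qquad M:=\varepsilon^{-4}. \tag{5.3}$$

The coefficient of $\pi_k$ in $\pi_{k+1}'$ is $(k+1)/\beta_k$. Thus $\beta_k\ge1/M$ for $k<D$.

Fix $x\in[-1,1]$. For $k\le D$, put

$$K_k=\sum_{i\le k}\pi_i(x)^2,\qquad r_k=\big(\pi_k(x)^2+\pi_{k-1}(x)^2\big)^{1/2}.$$

The Christoffel–Darboux formula [13, Section 3.2] states that

$$K_{k-1}=\beta_{k-1}\big(\pi_k'(x)\pi_{k-1}(x)-\pi_{k-1}'(x)\pi_k(x)\big).$$

Both derivatives have degree below $k$, so (5.3) bounds their values at $x$ by $M\sqrt{K_{k-1}}$. Hence $\sqrt{K_{k-1}}\le3Mr_k$, and

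$$r_k\le\sqrt{K_k}\le4Mr_k. \tag{5.4}$$

Let $\Phi_k$ be the $2\times2$ matrix of (5.2), which sends $(\pi_k,\pi_{k-1})$ to $(\pi_{k+1},\pi_k)$. Then $\|\Phi_k\|\le4M$ and $\det\Phi_k=\beta_{k-1}/\beta_k$. At each index $k$, choose a positively oriented orthonormal frame whose first vector is $(\pi_k,\pi_{k-1})/r_k$. In these frames $\Phi_k$ is upper triangular, with an off-diagonal entry $\phi_k$ of modulus at most $4M$. The three upper triangular entries of $\Phi_{k-1}\cdots\Phi_i$ are

$$\frac{r_k}{r_i},\qquad\sum_{l=i}^{k-1}\frac{r_k}{r_{l+1}}\,\phi_l\,\frac{\beta_{i-1}}{\beta_{l-1}}\frac{r_i}{r_l},\qquad\frac{\beta_{i-1}}{\beta_{k-1}}\frac{r_i}{r_k}.$$

Since $K_k$ is nondecreasing, (5.4) gives $r_i/r_l\le4M$ and $r_k/r_l\le4M\sqrt{K_k/K_i}$ for $i\le l\le k$. Therefore

$$\|\Phi_{k-1}\cdots\Phi_i\|\le128(D+2)M^4\sqrt{K_k/K_i}\le\varepsilon^{-18}\sqrt{K_k/K_i}. \tag{5.5}$$

A Legendre expansion on the $j$-th interval gives $P(\lambda_j)^2\le(D+1)^2\|P\|_\mu^2/\omega_j$ for $\deg P\le D$. Since $K_0\ge1/n$, we conclude that

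$$K_D(\lambda_j)\le\varepsilon^{-2}/\omega_j,\qquad K_D(\lambda_j)/K_0\le\varepsilon^{-3}/\omega_j. \tag{5.6}$$

*Step 2: the algorithm.* Treat each column $b$ of $B$ separately. Round all coefficients to multiples of $u$, and use $\sigma=u\lceil\varepsilon^{-4}\rceil$ in every product. Start from $x_0=\pi_0b$, and compute $x_1,\dots,x_D$ by (5.2), with $A$ in place of the variable.

For each $j\in\mathcal D$, we *purge* coordinate $j$ at $k=0$, and again whenever $K_k(\lambda_j)$ exceeds $\varepsilon^{-3}$ times its value at the previous purge. A purge subtracts multiples of $v_j$ from $x_k$ and $x_{k-1}$, so that their $j$-th coordinates have modulus at most $u$. By (5.6), coordinate $j$ is purged at most $2+12h_j\le16h_j$ times.

Write $(1-\varphi(z))/z=\sum_{k\le D}c_k\pi_k(z)$. On the $j$-th interval, $|z|\ge1/(2\kappa)$ and $\sqrt{\omega_j}\,|1-\varphi(z)|\le2$. Hence $|c_k|\le4\kappa\sqrt n\le1/\varepsilon$.

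Form $\sum_kc_kx_k$. For each $j\in\mathcal D$, add a multiple of $v_j$ that brings coordinate $j$ within $u$ of $b_j/\lambda_j$, and return the result. The cost per column is $O(D+\sum_jh_j)=O(\mathcal N)$.

*Step 3: the errors.* As long as the computed vectors $x_k$ have norm at most $\varepsilon^{-4}$, condition (1.2) holds and each step commits an error of norm at most $u\varepsilon^{-10}$.

For $j\notin\mathcal D$, (5.5) and (5.6) bound the amplification of an error in coordinate $j$ by $\varepsilon^{-39/2}$. For $j\in\mathcal D$, the same bound holds from one purge up to the step before the next. One further step multiplies it by at most $4M$. In both cases the amplification is at most $\varepsilon^{-24}$.

It follows by induction that coordinate $j$ of $x_k$ is within $u\varepsilon^{-35}$ of $\pi_k(\lambda_j)b_j$ for $j\notin\mathcal D$. For $j\in\mathcal D$, it has modulus at most $u\varepsilon^{-35}$ after the initial purge. By (5.6) we get $\|x_k\|\le2\varepsilon^{-2}$, which closes the induction. All the coefficients used lie in $[-1/u,1/u]$.

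Coordinate $j$ of the final residual is thus within $u\varepsilon^{-38}$ of $\varphi(\lambda_j)b_j$ for $j\notin\mathcal D$, and within $u$ of zero otherwise. Since $|\varphi(\lambda_j)|\le\varepsilon^2$ for $j\notin\mathcal D$,

$$\|B-AX\|_F\le\varepsilon^2\|B\|_F+nu\varepsilon^{-38}\le\varepsilon\|B\|_F.\qquad∎$$

### 5.3 The hard systems

**Proof of Theorem 4.1.** We take $C$ sufficiently large throughout. Put

$$\Lambda=\frac{\kappa}{6m^4},\qquad J=\Big\lfloor\frac{mp\log\Lambda}5\Big\rfloor,\qquad n=m+J.$$

Then $\Lambda\ge\sqrt\kappa$, and $20m\le\frac1{10}mp\log\kappa\le n\le mp\log\kappa\le\kappa$.

Let $L_k$ be the $k\times k$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Its eigenvalues are the zeros of $U_k$. Define

$$A=\operatorname{diag}(A_1,A_2),\qquad A_1=\Lambda(I-L_m)^{-1},\qquad A_2=\big(I+p^2(I-L_J)\big)^{-1}.$$

The spectrum of $A_1$ lies in $[\Lambda/2,2\Lambda m^2]$, and that of $A_2$ lies in $[(1+2p^2)^{-1},1]$. Hence $\operatorname{cond}(A)\le\kappa$. We work with this matrix; the matrix in the theorem is $A/\|A\|$.

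Let $e_1,\dots,e_m$ be the canonical basis of $\mathbb R^m$, and put $e_0=0$. Call the indices $i=1,2p+1,4p+1,\dots$ that do not exceed $m$ *anchors*. There are $\lceil s/2\rceil$ anchors, so at most $s$ of the corresponding vectors $e_i,e_{i-1}$ are nonzero. Let $E\in\mathbb R^{m\times s}$ have these vectors as columns, padded with a zero column if necessary.

Partition $B$ into row blocks $B_1,B_2$ conformally with $A$. We take $B$ to be Gaussian conditioned on the event

$$\mathcal B=\Big\{\max_{i,l}|(B_1-E)_{il}|\le m^{-10},\quad\|B_2\|_F^2\le2ns\Big\}.$$

We have $\mathbb P(\mathcal B)\ge\frac12m^{-12ms}$, and $\|B\|_F\le2\sqrt{ns}$ on $\mathcal B$.

*Part (b).* Let $\rho=u/n$. We first show that

$$\Sigma(f):=\sum_j\log\max\{|1-f\lambda_j|,\ \rho\|A\||f|\}\ge-O(w)\quad\text{for all }f\in\mathbb C. \tag{5.7}$$

After rescaling $f$, this says that $\gamma_\rho(A/\|A\|)=O(w)$.

If $|f|\le1/(2n\|A\|)$, then $\Sigma(f)\ge-1$. Suppose that $|f|$ is larger. For any $f'$ with $|f'-f|\le\rho/(2n^2\|A\|)$, we have

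$$|1-f'\lambda_j|\le(1+1/n)\max\{|1-f\lambda_j|,\ \rho\|A\||f|\}.$$

The block $A_i$ therefore contributes at least $\log|\det(I-f'A_i)|-1$ to $\Sigma(f)$, and $f'$ may be chosen separately for the two blocks. Their determinants are

$$\det(I-fA_1)=\frac{U_m(1-\Lambda f)}{U_m(1)},\qquad\det(I-fA_2)=\frac{U_J(1+(1-f)/p^2)}{U_J(1+1/p^2)}.$$

The freedom in $f'$ lets us move the argument of either numerator by $\delta=\rho/(2n^2\kappa)$.

Write $x=(\zeta+1/\zeta)/2$ with $|\zeta|\ge1$, and put $\xi(x)=\log|\zeta|$. Then

$$U_k(x)=\zeta^k\,\frac{1-\zeta^{-2k-2}}{1-\zeta^{-2}}.$$

If $|\zeta|<1+\delta$, moving $\zeta$ radially to modulus $1+\delta$ moves $x$ by at most $\delta$. So every $x$ is within $\delta$ of a point $x'$ with $|U_k(x')|\ge(\delta/4)e^{k\xi(x)}$. We also have $|U_k(x)|\le(k+1)e^{k\xi(x)}$ for all $x$. Consequently,

$$\Sigma(f)\ge m\,\xi(1-\Lambda f)+J\Big[\xi\Big(1+\frac{1-f}{p^2}\Big)-\xi\Big(1+\frac1{p^2}\Big)\Big]-2\log\frac{4(n+1)}\delta-2. \tag{5.8}$$

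The last two terms are $O(\log(1/u))=O(w)$ in modulus. For the first two we use that $\xi\ge0$, that $\xi(x)\ge\operatorname{arccosh}|x|$ for $|x|\ge1$, and that $\xi(1+p^{-2})\le\sqrt2/p$.

If $|f|\ge\Lambda^{-1/2}$, the sum of the first two terms is at least

$$m\log(\sqrt\Lambda-1)-\sqrt2J/p\ \ge\ \Big(\frac13-\frac{\sqrt2}5\Big)m\log\Lambda\ \ge\ 0.$$

If $|f|<\Lambda^{-1/2}$, concavity of $y\mapsto\operatorname{arccosh}(1+y)$ shows that the bracket in (5.8) is at least $-\sqrt2|f|/p$. The sum is then at least $-m\Lambda^{-1/2}\log\Lambda\ge-1$. This proves (5.7).

Apply Theorem 2.2 with $\varepsilon=1/2$, and divide by $\mathbb P(\mathcal B)$. An algorithm with at most $N$ operations succeeds with probability at most

$$2m^{12ms}\,2^{-ns}\,e^{O(Nw)}.$$

Recall that $ns\ge m^2\log\kappa/10$. For large $C$, the factor $2m^{12ms}$ is at most $2^{ns/4}$. For small $c$ and $N\le cm^2\log\kappa/w$, so is the factor $e^{O(Nw)}$. The probability is thus at most $2^{-ns/2}\le2^{-m^2}$.

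*Part (a).* Call a matrix *negligible* if its norm is at most $\kappa^{O(1)}\|\Delta A\|$, where the exponent does not depend on $C$.

Let $P$ and $\widetilde P$ be the spectral projectors of $A$ and $A+\Delta A$ for the disc $|z|<2$. The resolvent of $A$ has norm at most $1$ on the boundary of this disc, so $\widetilde P-P$ is negligible. The matrix $W=\widetilde PP+(I-\widetilde P)(I-P)$ differs negligibly from $I$ and satisfies $\widetilde PW=WP$. Hence

$$\widetilde A:=W^{-1}(A+\Delta A)W=\operatorname{diag}(\widetilde A_1,\widetilde A_2).$$

The matrices $\widetilde A$, $\widetilde B:=W^{-1}B$ and $\widetilde L:=I-\Lambda\widetilde A_1^{-1}$ differ negligibly from $A$, $B$ and $L_m$, respectively.

For any symmetric $L$ with $\|L\|\le1$, and any $L'$, the Chebyshev recurrence gives

$$U_j(L')-U_j(L)=2\sum_{i<j}U_{j-1-i}(L)\,(L'-L)\,U_i(L').$$

Since $\|U_i(L)\|\le i+1$, induction shows that this difference is negligible for $j\le4p$ whenever $L'-L$ is. The same holds for $T_j=(U_j-U_{j-2})/2$.

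For an anchor $i$, and $0\le j<2p$ with $i+j\le m$, we have

$$e_{i+j}=U_j(L_m)e_i-U_{j-1}(L_m)e_{i-1},$$

where $U_{-1}=0$. Thus each canonical vector is a column, or a difference of two columns, of the matrix $[U_j(L_m)E]_{j<2p}$, and no column is used twice. This matrix has a right inverse of norm at most $\sqrt2$.

The matrix $[U_j(\widetilde L)\widetilde B_1]_{j<2p}$ differs from it by at most $3m^{5/2}m^{-10}$ plus a negligible amount. It therefore has a right inverse of norm at most $2$. Hence there are $s\times s$ matrices $F_j$ with $\|F_j\|\le16p$ and

$$U_{2p}(\widetilde L)\widetilde B_1=\sum_{j<2p}U_j(\widetilde L)\widetilde B_1F_j. \tag{5.9}$$

For $0\le j\le2p$, define

$$\psi_j(z)=\Big(\frac{-z}{2\Lambda}\Big)^{2p}U_j\Big(1-\frac\Lambda z\Big)=\Big(\frac{-z}{2\Lambda}\Big)^{2p-j}\prod_{x:\,U_j(x)=0}\Big(1-\frac{(1-x)z}\Lambda\Big).$$

These are polynomials of degree $2p$, with $\psi_{2p}(0)=1$ and $\psi_j(0)=0$ for $j<2p$. So

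$$R=\psi_{2p}(\widetilde A)\widetilde B-\sum_{j<2p}\psi_j(\widetilde A)\widetilde BF_j$$

is the residual of an approximation from $\mathcal K^{(2p)}(\widetilde A,\widetilde B)$. Its first row block vanishes by (5.9). Since $\|\widetilde A_2\|\le2$, we have $\|\psi_j(\widetilde A_2)\|\le\Lambda^{j-2p}(1+4/\Lambda)^{2p}$. Therefore

$$\|R\|_F\le\Big(1+\frac4\Lambda\Big)^{2p}\Big(1+\frac{16p}{\Lambda-1}\Big)\|\widetilde B\|_F\le2\|\widetilde B\|_F.$$

Finally, let $\chi$ be the Chebyshev polynomial of degree $4p$ for the interval $[(1+2p^2)^{-1},1]$, normalized by $\chi(0)=1$. On that interval,

$$|\chi|\le1/T_{4p}(1+p^{-2})\le1/\cosh4<1/27.$$

Thus $\|\chi(\widetilde A_2)\|\le1/20$. The matrix $W\chi(\widetilde A)R$ is the residual of an approximation from $\mathcal K^{(6p)}(A+\Delta A,B)$. Its Frobenius norm is at most $\operatorname{cond}(W)\|B\|_F/10\le\|B\|_F/8$. ∎

## 6 Concluding remarks

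Sketching makes the coefficients of a Krylov method cheap to find. In the model studied here, applying them can still require $\Omega(m^2)$ vector operations, even for a positive definite matrix whose eigenvectors are known. An asymptotic improvement on RBGS-based GMRES that holds for all systems must therefore use something the model excludes, such as entrywise operations on long vectors or products without fresh errors.

Our constants are large, so the results describe orders of growth and do not predict running times in a particular format. It remains open whether the two bounds of Theorem 3.2 can be brought to the same precision, and whether the upper bound holds without the eigenvectors or for nonnormal matrices. Another natural question is whether similar bounds hold for componentwise rounding errors and for the randomized Rayleigh–Ritz method.
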